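# DFedFade: The Optimal Model Inconsistency of Forgetting Dual Variables in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedADMM was proposed to control model inconsistency in decentralized federated learning (DFL) with a dual variable instead of extra gossip steps. Its dual variable is a moving average, which forgets the past. We ask how many gossip steps a forgetting memory can replace. Consider smooth, time-invariant methods that gossip $k$ times per round and forget their initial state at rate $\rho$ on all networks with spectral gap at least $1-\psi$. For scalar averaging, the infimum of their steady-state inconsistency, relative to the heterogeneity, is exactly
$$\operatorname{sech}\Big(k\,\frac{1+\rho}{1-\rho}\,\operatorname{arccosh}\frac1\psi\Big).$$
Memory therefore makes each gossip step worth $\frac{1+\rho}{1-\rho}$ Chebyshev-accelerated steps, and no more. The formula holds within a factor of two in every dimension, and its exponent is sharp as $\rho\to1$ for smooth strongly convex objectives. The upper bounds come from two algorithms, DFedFade and DFedFade-ADMM. With one message per round and condition number $\kappa$, the second has inconsistency $\varepsilon$ and forgetting time $\mathcal O\big((\sqrt\kappa+\log\frac1\varepsilon)/\sqrt{1-\psi}\big)$. DFedADMM needs $\Omega\big(\psi/((1-\psi)\varepsilon)\big)$.

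## Introduction

In DFL, clients average their models with neighbors and have no server. On heterogeneous data, the resulting models disagree. Repeating the gossip step reduces the disagreement but multiplies the communication (Shi et al. 2023). Li et al. (2023) proposed DFedADMM as a cheaper remedy: each client gossips once and keeps a dual variable.

This dual variable differs from those of exact methods such as EXTRA (Shi et al. 2015). Exact methods typically rely on a quantity conserved across the network, so a single corrupted message can shift their limit permanently. The DFedADMM dual is an exponential moving average of gradients (Li et al. 2023, Lemma 3), and old errors fade from it. Forgetting is valuable, because a linear iteration stays bounded under all bounded errors in its registers if and only if its whole state forgets at some rate below one.

This raises a question: *how far can dual variables that forget reduce model inconsistency?* The dual variable of DFedADMM leaves the steady state of decentralized gradient descent unchanged. Better filters, however, reduce the inconsistency exponentially in the forgetting time, and we determine the optimal trade-off.

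Write $n=\frac{1+\rho}{1-\rho}$ for the forgetting horizon and $a=\operatorname{arccosh}(1/\psi)\ge\sqrt{2(1-\psi)}$. Our contributions are as follows.

- We prove the lower bound $e^{-kna}$, which becomes $\operatorname{sech}(kna)$ in dimension one. It allows nonlinear methods with any finite memory and any amount of local computation.
- We propose DFedFade, whose inconsistency on averaging problems tends to $\operatorname{sech}(kna)$ as its memory grows. The inconsistency of DFedADMM is at least of order $1/n$.
- We propose DFedFade-ADMM, a first-order method for smooth strongly convex objectives. It approaches the lower bound up to a factor independent of $\rho$, $\psi$ and the dimension.
- We show that the exponential gain requires a guarantee on the topology. If rate $\rho$ must hold on every network, the optimum for averaging is of order $n^{-2k}$.

## Related Work

**Model inconsistency in DFL.** The bias of decentralized gradient descent was bounded by Yuan, Ling, and Yin (2016). Versini, Mangold, and Dieuleveut (2026) expand it in the step size and reduce it by extrapolation. Exact methods remove it, and the optimal ones use $\mathcal O(\sqrt{\kappa/(1-\psi)})$ gossip steps per constant-factor reduction of the error (Scaman et al. 2017). Our outer loop is Peaceman–Rachford splitting, the fully relaxed form of ADMM, which Pathak and Wainwright (2020) use with a server.

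**Robustness to initialization.** The tension between exactness and robustness is known in dynamic average consensus (Kia et al. 2019). The proportional estimator of Freeman, Yang, and Lynch (2006) trades bias against a forgetting factor. Their proportional-integral estimator is exact from any initialization, as is the self-healing method of Donato Ridgley, Freeman, and Lynch (2021). Both retain an internal mode that does not decay, and in the latter it grows linearly. ARMA graph filters (Isufi et al. 2017) forget their whole state and realize rational responses of order $k$ with $k$ messages. To our knowledge, neither the optimal bias at a given forgetting rate nor an exponentially small bias from one message per round has been obtained for time-invariant methods whose whole state forgets.

**Local memory and complex analysis.** Sarlette (2014) and Yi, Chai, and Zhang (2021) prove that memory beyond one slot cannot improve the worst-case rate of consensus. For our question, no fixed amount of memory suffices. We borrow from robust control the idea that stability forces an analytic function to omit a set of values (Tannenbaum 1980; Blondel 1994). We also use the classical extremal property of Chebyshev–Markov rational functions (Borwein and Erdélyi 1995).

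## Methodology

### Problem Setup

There are $m$ clients, who seek the minimizer $\mathbf x^*$ of $\frac1m\sum_i f_i$ on $\mathbb R^d$. Heterogeneity is measured by
$$\sigma_*^2=\frac1m\sum_{i=1}^m\|\nabla f_i(\mathbf x^*)\|^2 .$$
A gossip matrix $\mathbf W$ is symmetric and stochastic, with $\|\mathbf W-\mathbf P\|<1$ for $\mathbf P=\mathbf 1\mathbf 1^\top/m$. For $\psi\in(0,1)$, let $\mathcal W_\psi$ contain the gossip matrices of all sizes with $\|\mathbf W-\mathbf P\|\le\psi$. Variables without a client index are stacked over clients, and $\nabla F(\mathbf x)=(\nabla f_i(\mathbf x_i))_i$. The network is fixed, gradients are exact, and $\rho\in(0,1)$. We write $T_k$ for the Chebyshev polynomial, so $T_k(\cosh s)=\cosh ks$.

### DFedFade Algorithm

**Preliminary on DFedADMM.** Client $i$ starts at $\mathbf x_i^t$ and takes $K$ gradient steps of size $\eta_l$ on
$$f_i(\mathbf x)-\langle\hat{\mathbf g}_i^{t-1},\mathbf x\rangle+\tfrac1{2\lambda}\|\mathbf x-\mathbf x_i^t\|^2 .$$
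Denote the result by $\mathbf x_{i,K}^t$. The round ends with
$$\hat{\mathbf g}^t=\hat{\mathbf g}^{t-1}-\tfrac1\lambda(\mathbf x_K^t-\mathbf x^t),\qquad \mathbf x^{t+1}=\mathbf W(\mathbf x_K^t-\lambda\hat{\mathbf g}^{t-1})=\mathbf W(\mathbf x^t-\lambda\hat{\mathbf g}^t).\tag{1}$$

**Deriving DFedFade.** We keep the form of the message, a local vector minus a dual variable. The dual variable now filters the past gossip residuals.

Let $q$ denote a delay of one round. A real rational function $\Phi(q)=\sum_j\phi_jq^j$ maps a sequence $(\mathbf e^t)$ to $(\sum_j\phi_j\mathbf e^{t-j})$. We implement it by a minimal state-space realization, which stores $\deg\Phi$ vectors. On the disc $\mathbb D=\{|q|<1/\rho\}$, define
$$\nu(q)=\frac{1+\rho q}{1-\rho q},\qquad\text{so that}\quad \operatorname{Re}\nu>0,\quad \nu(0)=1,\quad \nu(1)=n .$$
For an integer $N\ge1$ and $\alpha>0$, $\beta\ge0$ with $(1+\beta)^2(1+\alpha)^N=e^a$, set
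$$E=(1+\beta\nu)^2(1+\alpha\nu)^N,\qquad Y=\tfrac12(E+E^{-1}).\tag{2}$$
The dual filter and the mixing coefficients are
$$\Phi=\frac{\psi Y-1}{1-\psi^2},\qquad c_j=\frac{1-\psi\xi_j}{1-\psi^2},\qquad \xi_j=\frac{1+Y(1)t_j}{Y(1)+t_j},\tag{3}$$
where $t_1,\dots,t_k$ are the zeros of $T_k$. Since $Y(0)=1/\psi$, we have $\Phi(0)=0$, so the dual variable uses only earlier rounds. DFedFade takes $\beta=0$ and averages the local minimizers.

### DFedFade-ADMM Algorithm

For general objectives, we place the same communication step inside a Peaceman–Rachford loop and add a low-pass filter $\Lambda$. The parameters are
$$\lambda=\frac1{\sqrt\kappa},\qquad \eta_l=\frac2{(1+\sqrt\kappa)^2},\qquad K=\Big\lceil\frac{\sqrt\kappa}2\log(100\sqrt\kappa)\Big\rceil,$$
$$\beta=\frac{16k\sqrt\kappa}{n},\qquad h=\frac{\beta\nu}{1+\beta\nu},\qquad \Lambda=\Big(\frac h{h(1)}\Big)^{16k}.$$

> **Algorithm 1: DFedFade and DFedFade-ADMM** (round $t$, client $i$, arbitrary initialization)
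>
> 1. *DFedFade:* set $\mathbf v_{i,0}^t=\arg\min f_i$.
>
>    *DFedFade-ADMM:* obtain $\mathbf x_i^{t+1}$ from $\mathbf x_i^t$ by $K$ gradient steps of size $\eta_l$ on $f_i(\mathbf x)+\frac1{2\lambda}\|\mathbf x-\mathbf u_i^t\|^2$, and set $\mathbf v_{i,0}^t=2\mathbf x_i^{t+1}-\mathbf u_i^t$.
> 2. For $j=1,\dots,k$:
>    - compute the dual variable $\hat{\mathbf g}_{i,j}^t=(\Phi\,\mathbf e_{i,j})^t$;
>    - send $\mathbf z_{i,j}^t=\mathbf v_{i,j-1}^t-\hat{\mathbf g}_{i,j}^t$;
>    - form the residual $\mathbf e_{i,j}^t=\mathbf z_{i,j}^t-\sum_l w_{il}\mathbf z_{l,j}^t$;
>    - set $\mathbf v_{i,j}^t=\mathbf z_{i,j}^t-c_j\mathbf e_{i,j}^t$.
> 3. *DFedFade:* set $\mathbf x_i^{t+1}=\mathbf v_{i,k}^t$.
>
>    *DFedFade-ADMM:* set $\mathbf u_i^{t+1}=\big(\Lambda(2\mathbf v_{i,k}-\mathbf v_{i,0})\big)^t$.

## Convergence Analysis

We state the model and the results here. All proofs are in the Appendix.

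**Definition 1 ($k$-gossip method).** Client $i$ stores a state $\mathbf s_i\in\mathbb R^{Md}$, whose first $d$ coordinates are its model $\mathbf x_i$. In each round, for $j=1,\dots,k$, it sends and receives
$$\mathbf z_{i,j}=\mathcal Z_j(f_i;\mathbf s_i,\mathbf y_{i,1},\dots,\mathbf y_{i,j-1})\in\mathbb R^d,\qquad \mathbf y_{i,j}=\sum_lw_{il}\mathbf z_{l,j}.$$
It then replaces its state by $\mathcal S(f_i;\mathbf s_i,\mathbf y_{i,1},\dots,\mathbf y_{i,k})$. The maps are the same for all clients, rounds and gossip matrices. They may depend on $\psi,\rho,\kappa,d$ and $m$.

**Assumption 1 (Objectives).** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth. The case $\kappa=1$ is averaging: up to constants, $f_i=\frac12\|\cdot-\mathbf b_i\|^2$.

**Assumption 2 (Smooth rules).** For $f_i=\frac12\|\cdot-\mathbf b\|^2$, the maps $\mathcal Z_j$ and $\mathcal S$ are jointly $C^1$ in $\mathbf b$ and their vector arguments.

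**Definition 2 (Forgetting and consistency).** A method *forgets at rate $\rho$* on a set of gossip matrices if each instance has a fixed point $\mathbf s^\infty$ with the following property. For every $\rho'\in(\rho,1)$, there is a $C$ such that
$$\|\mathbf s^t-\mathbf s^\infty\|\le C\rho'^{\,t}\|\mathbf s^0-\mathbf s^\infty\|\quad\text{for all }\mathbf s^0\text{ and }t .$$
The method is *$\varepsilon$-consistent* if $\frac1m\sum_i\|\mathbf x_i^\infty-\mathbf x^*\|^2\le\varepsilon^2\sigma_*^2$ on every instance with $\mathbf W\in\mathcal W_\psi$. Let $\varepsilon^\star$ be the infimum of such $\varepsilon$ over all $k$-gossip methods that forget at rate $\rho$ on $\mathcal W_\psi$.

Assumptions 1 and 2 are in force throughout. DFedADMM and both versions of Algorithm 1 satisfy Assumption 2.

**Proposition 1.** *Let $0<\eta_l<2/(\kappa+1/\lambda)$. For every $K$, the steady states of DFedADMM satisfy $\mathbf x=\mathbf W(\mathbf x-\lambda\nabla F(\mathbf x))$. If DFedADMM forgets at rate $\rho$ on $\mathcal W_\psi$ and is $\varepsilon$-consistent, then*
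$$\varepsilon\ge\frac{\psi}{\psi+(1-\psi)n}.$$

The difficulty in bounding all methods is that their memory is unrestricted. We use the fact that the linearized steady-state response is a rational function of the gossip eigenvalue, with degree limited by communication alone. Its poles define a positive harmonic function of $q$. Causality fixes this function at $q=0$, and Harnack's inequality then bounds it at the steady state $q=1$.

**Theorem 1.**

*(a) If a $k$-gossip method forgets at rate $\rho$ on $\mathcal W_\psi$ and is $\varepsilon$-consistent, then*
$$\varepsilon\ge\cosh(dkna)^{-1/d}\ge e^{-kna}\qquad\text{and}\qquad \varepsilon\ge e^{-ka}n^{-M}.$$

*(b) For $\kappa=1$, DFedFade stores $M=2kN+1$ vectors, forgets at rate $\rho$ on $\mathcal W_\psi$, and is $\varepsilon_N$-consistent, where*
$$\varepsilon_N=\operatorname{sech}\Big(kN\log\big(1+n(e^{a/N}-1)\big)\Big)\ \longrightarrow\ \operatorname{sech}(kna)\quad(N\to\infty).$$

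*Hence, for $\kappa=1$, we have $\varepsilon^\star=\operatorname{sech}(kna)$ if $d=1$, and $e^{-kna}\le\varepsilon^\star\le2e^{-kna}$ for every $d$.*

**Theorem 2.** *Suppose $n\ge5\sqrt\kappa$ and $A_\kappa:=na-32k\sqrt\kappa\ge0$. Then DFedFade-ADMM forgets at rate $\rho$ on $\mathcal W_\psi$ and is $(1+A_\kappa/N)^{-kN}$-consistent. Consequently,*
$$e^{-kna}\le\varepsilon^\star\le e^{32k^2\sqrt\kappa}\,e^{-kna}.$$

**Theorem 3.** *If an $\varepsilon$-consistent $k$-gossip method forgets at rate $\rho$ on all gossip matrices, then*
$$\varepsilon\ge\Big(\frac{\psi}{(1-\psi^2)(n+\tau_\psi)^2}\Big)^k,\qquad \tau_\psi=\sqrt{\frac{1+\psi}{1-\psi}}.$$
*For $\kappa=1$, some such method has $\varepsilon\le2\big(\frac{\psi}{(1-\psi^2)n^2}\big)^k$.*

**Corollary 1.** *For all $k,\kappa,d$ and $\psi$,*
$$\lim_{\rho\to1}(1-\rho)\log\frac1{\varepsilon^\star}=2k\operatorname{arccosh}\frac1\psi .$$
*Moreover, let $\varepsilon\in(0,\frac12]$. With one gossip step per round and $\mathcal O(\log\frac1\varepsilon)$ stored vectors, DFedFade-ADMM can be made $\varepsilon$-consistent with*
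$$\frac1{1-\rho}=\mathcal O\Big(\frac{\sqrt\kappa+\log(1/\varepsilon)}{\sqrt{1-\psi}}\Big).$$

**Remark 1.** A block of $k$ Chebyshev-accelerated gossip steps has worst-case factor $1/T_k(1/\psi)=\operatorname{sech}(ka)$. Theorem 1 replaces $k$ by $kn$. The lower bounds also hold for pure disagreement between clients, provided the method is correct when all clients are identical.

**Remark 2.** The terms $\sqrt\kappa$ and $\log(1/\varepsilon)$ in Corollary 1 add. Down to $\varepsilon=e^{-\sqrt\kappa}$, a method that forgets its whole state therefore has a time constant of the same order as the optimal exact methods. By Theorem 1(a), the logarithmic term is necessary, and any fixed number of dual variables gives only a polynomial gain in $n$.

**Remark 3.** The rate $\rho$ is asymptotic, and the constant in Definition 2 grows with the accuracy. Lemma 6 bounds the transient caused by a corrupted gossip step for DFedFade with $k=1$. Its prefactor is polynomial in $e^{na}$, $n$ and $1/(1-\psi)$. In that design, a persistent message error is amplified by about $\Phi(1)$, which grows like $1/\varepsilon$.

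## Numerical Evaluation

Table 1 evaluates our formulas for $k=d=\kappa=1$ and $\psi=0.9$. We report no training experiments.

| Method | $n=10$ | $n=30$ | $n=100$ |
|---|---|---|---|
| DFedADMM (lower bound) | $0.47$ | $0.23$ | $0.083$ |
| Topology-free design of Theorem 3 | $0.086$ | $0.010$ | $9.5\cdot10^{-4}$ |
| DFedFade, $N=10$ | $0.040$ | $2.7\cdot10^{-4}$ | $4.8\cdot10^{-8}$ |
| Optimum $\varepsilon^\star$ | $0.019$ | $1.6\cdot10^{-6}$ | $1.0\cdot10^{-20}$ |

*Table 1: Worst-case inconsistency at equal communication and equal forgetting rate.*

## Conclusions and Future Work

Dual variables that forget at rate $\rho$ can multiply the effect of gossip by $\frac{1+\rho}{1-\rho}$, and this factor is optimal. The exponential gain requires several dual variables and a known bound on the spectral gap. Our lower bounds do not cover round counters, distinguished clients, or nonsmooth rules such as the normalized SAM perturbation. The optimal dependence on $\kappa$ in Theorem 2 remains open, as do stochastic gradients, nonconvex objectives and time-varying graphs.

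---

# Appendix: Proofs for Analysis

We use the mutually inverse changes of variable
$$\xi(w)=\frac{\psi^2-w}{\psi(1-w)},\qquad w(\xi)=\frac{\psi(\psi-\xi)}{1-\psi\xi},\qquad\text{which satisfy}\quad 1-\psi\xi=\frac{1-\psi^2}{1-w}.\tag{4}$$
The map $\xi(\cdot)$ sends $[-\psi,\psi]$ onto $[-1,1]$ and sends $w=1$ to $\infty$. Let $\Sigma=[-\psi,\psi]\cup\{1\}$ and $p=kd$.

**Lemma 1 (Linearization).** *Under the hypotheses of Theorem 1(a), there is a real $Md\times Md$ matrix polynomial $J(w)$ with the following properties.*

1. *The spectral radius of $J(w)$ is at most $\rho$ for $w\in\Sigma$. If the method forgets at rate $\rho$ on all gossip matrices, this holds for $w\in[-1,1]$.*
2. *The polynomial $D(q,w)=\det(I-qJ(w))$ has degree at most $p$ in $w$.*
3. *Some real polynomial $D_0$ of degree at most $p$ satisfies $D_0(1)=D(1,1)$ and $|D_0(w)|\le\varepsilon^d|D(1,w)|$ on $[-\psi,\psi]$.*

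*Proof.* Take two clients, with $f_i=\frac12\|\cdot-\mathbf b_i\|^2$ and
$$\mathbf W=\frac12\begin{pmatrix}1+w&1-w\\1-w&1+w\end{pmatrix},\qquad |w|\le\psi .$$
Forgetting makes the fixed point unique. At $\mathbf b_1=\mathbf b_2=0$ it is therefore invariant under swapping the clients. Gossip acts as the identity on equal messages, so this fixed point does not depend on $w$.

Linearize one client's maps at this point, stacking the $k$ messages:
$$\delta\mathbf s^+=A\,\delta\mathbf s+B\,\delta\mathbf y+B'\delta\mathbf b,\qquad \delta\mathbf z=C\,\delta\mathbf s+C'\delta\mathbf y+C''\delta\mathbf b,\qquad \delta\mathbf x=H\,\delta\mathbf s .$$
The $p\times p$ matrix $C'$ is strictly block lower triangular. Equal perturbations of the two clients have $\delta\mathbf y=\delta\mathbf z$, and opposite perturbations have $\delta\mathbf y=w\,\delta\mathbf z$. The Jacobian of a round is thus similar to $J(1)\oplus J(w)$, where
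$$J(w)=A+wB(I-wC')^{-1}C .$$
Differentiating the $t$-round map at the fixed point, Definition 2 shows that the $t$-th power of the Jacobian is $\mathcal O(\rho'^{\,t})$ for every $\rho'>\rho$. This proves property 1 on $\Sigma$. Under the stronger hypothesis the argument covers all $|w|<1$, and $w=-1$ follows by continuity.

Since $\det(I-wC')=1$, the Schur complement formula gives
$$D(q,w)=\det\mathcal M(q,w),\qquad \mathcal M(q,w)=\begin{pmatrix}I-qA&-qB\\-wC&I-wC'\end{pmatrix}.$$
Only $p$ rows depend on $w$, each affinely. This proves property 2.

The Jacobian does not have eigenvalue $1$. By the implicit function theorem and uniqueness, the fixed point is differentiable in $(\mathbf b_1,\mathbf b_2)$ at zero. Define
$$r(w)=\begin{pmatrix}H&0\end{pmatrix}\mathcal M(1,w)^{-1}\begin{pmatrix}B'\\wC''\end{pmatrix}.$$
In direction $(\mathbf b,\mathbf b)$, both models have derivative $r(1)\mathbf b$. Here $\mathbf x^*=\mathbf b$ and $\sigma_*=0$, so $r(1)=I$. In direction $(\mathbf b,-\mathbf b)$, the models have derivatives $\pm r(w)\mathbf b$. Here $\mathbf x^*=0$ and $\sigma_*=\|\mathbf b\|$, so $\|r(w)\|\le\varepsilon$. Finally,
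$$D_0(w):=\det\begin{pmatrix}I-A&-B&B'\\-wC&I-wC'&wC''\\-H&0&0\end{pmatrix}=D(1,w)\det r(w)$$
has degree at most $p$ by the same row count. This proves property 3. ∎

**Lemma 2 (Chebyshev–Markov; classical).** *Let $Q$ and $Q_0$ be real monic polynomials of degree $p$. Suppose the roots of $Q$ lie outside $[-1,1]$, and write them as $Y_j=\frac12(\zeta_j+\zeta_j^{-1})$ with $0<|\zeta_j|<1$. With $U=\sum_j\log(1/|\zeta_j|)$,*
$$\max_{[-1,1]}|Q_0/Q|\ge\operatorname{sech}U .$$

*Proof.* The $\zeta_j$ are closed under conjugation. Hence $\mathcal B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$ is a Blaschke product with real coefficients. For $\xi=\frac12(\zeta+\zeta^{-1})$, we have $(\zeta-\zeta_j)(1-\zeta_j\zeta)=-2\zeta\zeta_j(\xi-Y_j)$, so
$$\mathcal T:=\frac{\mathcal B+\mathcal B^{-1}}2=\frac{\zeta^{-p}\big[\prod_j(\zeta-\zeta_j)^2+\prod_j(1-\zeta_j\zeta)^2\big]}{2\prod_j(-2\zeta_j)\;Q(\xi)} .$$
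The numerator is invariant under $\zeta\mapsto1/\zeta$, so it is a real polynomial in $\xi$ of degree at most $p$. Since $\mathcal B(0)=\pm e^{-U}$, we have $|\mathcal T(\infty)|=\cosh U$.

Along the upper unit semicircle, $\mathcal B$ starts at $1$ and its argument increases by $p\pi$. Thus $\mathcal T$ alternates between $1$ and $-1$ at $p+1$ points of $[-1,1]$. If the claim failed, $\mathcal T/\mathcal T(\infty)-Q_0/Q$ would alternate strictly in sign at these points and have $p$ zeros. It vanishes at infinity, so its numerator over $Q$ is a nonzero polynomial of degree at most $p-1$. This is a contradiction. ∎

**Lemma 3 (Harmonic potential).** *With $D$ from Lemma 1 and $q\in\mathbb D$, define*
$$Q(q,\xi)=\frac{(1-\psi\xi)^pD(q,w(\xi))}{(-\psi)^pD(q,1)},\qquad U(q)=\frac1\pi\int_0^\pi\log|2^pQ(q,\cos\varphi)|\,d\varphi .\tag{5}$$
*Then $U$ is positive and harmonic on $\mathbb D$, $U(0)=pa$, and $\varepsilon^d\ge\operatorname{sech}U(1)$.*

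*Proof.* By Lemma 1, $D$ has no zero on $\mathbb D\times\Sigma$. By (4), $Q(q,\cdot)$ is monic of degree $p$, has coefficients holomorphic in $q$, and has no root in $[-1,1]$. The integrand in (5) is therefore jointly continuous and harmonic in $q$. Hence $U$ is harmonic.

Write the roots as $Y_j=\frac12(\zeta_j+\zeta_j^{-1})$ with $0<|\zeta_j|<1$. Then
$$2|Y_j-\cos\varphi|=|1-\zeta_je^{\mathrm i\varphi}|\,|1-\zeta_je^{-\mathrm i\varphi}|\,/\,|\zeta_j| .$$
The mean value property gives $U(q)=\sum_j\log(1/|\zeta_j|)>0$. Since $D(0,\cdot)=1$, we have $Q(0,\xi)=(\xi-\cosh a)^p$, and so $U(0)=pa$.

Finally, let
$$Q_0(\xi)=\frac{(1-\psi\xi)^pD_0(w(\xi))}{(-\psi)^pD(1,1)} .$$
By Lemma 1, it is real and monic of degree $p$, and $|Q_0/Q(1,\cdot)|\le\varepsilon^d$ on $[-1,1]$. Apply Lemma 2. ∎

Call a real rational function $Y$ *admissible* if $Y(0)=1/\psi$ and, on $\mathbb D$, it has no pole and takes no value in $[-1,1]$. By continuity, $Y(1)>1$. The function (2) is admissible because $|E|>1$ on $\mathbb D$ and $E(0)=e^a$.

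**Lemma 4 (Filtered gossip).** *Let $Y$ be admissible and use (3). On an eigenvector of $\mathbf W$ with eigenvalue $w\in\Sigma$, step 2 of Algorithm 1 is a linear system with spectral radius at most $\rho$. Its transfer function from $\mathbf v_0$ to $\mathbf v_k$ satisfies $R(q,1)=1$. For $|w|\le\psi$,*
$$R(q,w)=\prod_{j=1}^k\frac{\xi_j-\xi(w)}{Y(q)-\xi(w)},\qquad |\xi_j|\le1,\qquad |R(1,w)|\le\frac1{T_k(Y(1))}.$$

*Proof.* Let $\ell=1-w$. Stage $j$ has transfer function $(1-\ell c_j)/(1+\ell\Phi)$, which equals $1$ at $w=1$. For $w\ne1$, (3) and (4) give
$$1+\ell\Phi=\frac{\ell\psi\,(Y-\xi(w))}{1-\psi^2},\qquad 1-\ell c_j=\frac{\ell\psi\,(\xi_j-\xi(w))}{1-\psi^2}.\tag{6}$$
This proves the product formula and shows that $1+\ell\Phi$ has no zero in $\mathbb D$.

Let $\Phi=qC(I-qA)^{-1}B$ be the minimal realization. Since $\Phi$ has no pole in $\mathbb D$, $\det(I-qA)$ has no zero there. Each stage has state matrix $A-\ell BC$, and
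$$\det(I-q(A-\ell BC))=\det(I-qA)\,(1+\ell\Phi(q))\ne0\quad\text{on }\mathbb D.\tag{7}$$
The cascade is block triangular, so its spectral radius is at most $\rho$.

The Möbius map $t(\xi)=\frac{Y(1)\xi-1}{Y(1)-\xi}$ sends $[-1,1]$ onto itself, $\xi_j$ to $t_j$, and $\infty$ to $-Y(1)$. Therefore $|\xi_j|\le1$ and
$$R(1,w)=\frac{T_k(t(\xi))}{T_k(-Y(1))},$$
because both sides have the same zeros and poles in $\xi$ and equal $1$ at infinity. The last bound follows. ∎

**Lemma 5 (Loop gain).** *Under the hypotheses of Theorem 2, the function $G(q,w)=q\Lambda(q)(2R(q,w)-1)$ satisfies*
$$|G|\le\Gamma:=e^{3/(2\sqrt\kappa)}\quad\text{on }\mathbb D\times\Sigma .$$

*Proof.* Fix $q$ and let $s=|\beta\nu|^{-2}$. Since $\operatorname{Re}\nu>0$,
$$|E|\ge|1+\beta\nu|^2\ge1+1/s,\qquad |h|^{-2}=|1+1/(\beta\nu)|^2\ge1+s .$$
For $\xi=\cos\varphi$,
$$|Y-\xi|=\frac{|E-e^{\mathrm i\varphi}|\,|E-e^{-\mathrm i\varphi}|}{2|E|}\ge\frac{(|E|-1)^2}{2|E|}.\tag{8}$$
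The right side increases with $|E|\ge1$, so it is at least $1/(2s(1+s))$. For $|w|\le\psi$, Lemma 4 now gives
$$|2R-1|\le1+2\big(4s(1+s)\big)^k\le(1+8s+8s^2)^k\le(1+s)^{8k}\le|h|^{-16k}.$$
The bound $|2R-1|\le|h|^{-16k}$ also holds at $w=1$, where $R=1$. Using $n-1\ge4\sqrt\kappa$,
$$|G|\le\rho^{-1}h(1)^{-16k}=\Big(1+\frac2{n-1}\Big)\Big(1+\frac1{16k\sqrt\kappa}\Big)^{16k}\le e^{1/(2\sqrt\kappa)}e^{1/\sqrt\kappa}.\qquad∎$$

**Lemma 6 (Transient).** *Run DFedFade with $k=1$ and $\mathbf W\in\mathcal W_\psi$. An error of norm one in the averages received in round $0$ changes $\mathbf x^{t+1}$ by at most*
$$\max\Big\{\frac{2e^{2na}}{1-\psi^2},\ \frac{1+16n^2/a^2}{1-\psi}\Big\}\,\rho^{t/2}.$$

*Proof.* Up to sign, the error reaches $\mathbf v_1$ through $(\Phi+c_1)/(1+\ell\Phi)$. At $w=1$ this is $\psi(Y-\xi_1)/(1-\psi^2)$. For $|w|\le\psi$ it is $(Y-\xi_1)/(\ell(Y-\xi(w)))$, by (6).

On $|q|=\rho^{-1/2}$ we have $\operatorname{Re}\nu\ge1/(2n)$ and $|\nu|\le2n$, because $\frac{1+\sqrt\rho}{1-\sqrt\rho}\le2n$. Bernoulli's inequality gives $e^{a/(2n)}\le|E|\le e^{2na}$. Thus $|Y|\le e^{2na}$, and (8) gives $|Y-\xi(w)|\ge a^2/(8n^2)$. The transfer function is therefore bounded on this circle by the stated maximum. Apply Cauchy's estimate on each eigenvector of $\mathbf W$. ∎

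### Proof of Proposition 1

At a steady state, (1) gives $\mathbf x_K=\mathbf x$. The local gradient step is a strict contraction, so a point fixed by its $K$-th iterate is fixed by the step itself. Hence $\hat{\mathbf g}=\nabla F(\mathbf x)$, and (1) gives the first claim.

Now take $f_i=\frac12\|\cdot-\mathbf b_i\|^2$. Solving the local recursion yields
$$\hat{\mathbf g}^t=(1-\gamma)\hat{\mathbf g}^{t-1}+\gamma(\mathbf x^t-\mathbf b),\qquad \gamma=\frac{1-(1-\eta_l(1+1/\lambda))^K}{1+\lambda}>0 .$$
The network averages evolve with characteristic polynomial
$$\chi(\zeta)=\zeta^2-(2-\gamma-\lambda\gamma)\zeta+1-\gamma .$$
Its roots $\zeta_1,\zeta_2$ have modulus at most $\rho$, so
$$1+\frac1\lambda=\frac{\chi'(1)}{\chi(1)}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\le\frac2{1-\rho}=n+1 .$$
If $\mathbf W\mathbf b=\psi\mathbf b$, then $\mathbf x^*=0$ and the steady state is $\mathbf x=\frac{\psi}{\psi+(1-\psi)/\lambda}\mathbf b$. Substituting $1/\lambda\le n$ finishes the proof. ∎

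### Proof of Theorem 1

(a) Harnack's inequality on $\mathbb D$ and Lemma 3 give
$$U(1)\le\frac{1+\rho}{1-\rho}\,U(0)=dkna,\qquad\text{so}\qquad \varepsilon^d\ge\operatorname{sech}(dkna).$$
For the memory bound, Lemma 1 gives $(1-\rho)^{Md}\le|D(1,w)|\le(1+\rho)^{Md}$ on $\Sigma$. Since
$$\frac{Q(1,\xi)}{Q(0,\xi)}=\frac{D(1,w(\xi))}{D(1,1)},$$
equation (5) yields $U(1)\le pa+Md\log n$. Now use $\varepsilon^d\ge e^{-U(1)}$.

(b) Each of the $k$ filters has degree $2N$, and the model is one more vector. By Lemma 4, the iteration is affine with spectral radius at most $\rho$, so it forgets at rate $\rho$. Its steady state is $\mathbf x^\infty=R(1,\mathbf W)\mathbf b$, and
$$\|\mathbf x^\infty-\mathbf P\mathbf b\|\le\frac{\|\mathbf b-\mathbf P\mathbf b\|}{T_k(Y(1))}=\sqrt m\,\sigma_*\operatorname{sech}\big(k\log E(1)\big).$$
Here $E(1)=(1+n(e^{a/N}-1))^N$, which tends to $e^{na}$. ∎

### Proof of Theorem 2 and Corollary 1

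Since $2\log(1+\beta)<2\beta\le a$, the parameter $\alpha$ in (2) is positive. Moreover, $N\alpha\ge a-2\beta$, so $\alpha n\ge A_\kappa/N$.

Let $\mathcal J$ apply $\operatorname{prox}_{\lambda f_i}$ at each client, and let $\mathcal R=2\mathcal J-I$. The map $\mathcal J$ is nonexpansive. For a $\mu$-strongly convex, $L$-smooth function, the reflected proximal map has Lipschitz constant $\max\{\frac{\lambda L-1}{\lambda L+1},\frac{1-\lambda\mu}{1+\lambda\mu}\}$ (Giselsson and Boyd 2017). For our parameters, this constant is
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa},\qquad\text{so}\qquad \Gamma\theta\le e^{-1/(2\sqrt\kappa)}\le1-\frac1{3\sqrt\kappa}.\tag{9}$$
The local subproblem is $(1+\sqrt\kappa)$-strongly convex and $(\kappa+\sqrt\kappa)$-smooth. Each local gradient step therefore also contracts by $\theta$, and our choice of $K$ gives $\theta^K\le1/(100\sqrt\kappa)$.

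**Steady state.** By Lemma 5 and (9), the map $\mathbf u\mapsto G(1,\mathbf W)\mathcal R(\mathbf u)$ is a contraction. Let $\mathbf u^\infty$ be its fixed point and set $\mathbf x^\infty=\mathcal J(\mathbf u^\infty)$. Give the filters their equilibrium states under the constant input $\mathbf v_0^\infty=\mathcal R(\mathbf u^\infty)$. This is a fixed point of the algorithm.

**Forgetting.** Let tildes denote deviations from this fixed point, and let $\Delta_0=\|\tilde{\mathbf s}^0\|$. Fix $\rho'\in(\rho,1)$ and define
$$\|\mathbf u\|_T^2=\sum_{t=0}^T\rho'^{\,-2t}\|\mathbf u^t\|^2 .$$
The local error $\boldsymbol\delta^t=\mathbf x^{t+1}-\mathcal J(\mathbf u^t)$ has norm at most $\theta^K\|\mathbf x^t-\mathcal J(\mathbf u^t)\|$. Hence $\|\boldsymbol\delta^0\|\le\theta^K(\Delta_0+\|\tilde{\mathbf u}^0\|)$, and for $t\ge1$,
$$\|\boldsymbol\delta^t\|\le\theta^K\big(\|\boldsymbol\delta^{t-1}\|+\|\tilde{\mathbf u}^{t-1}\|+\|\tilde{\mathbf u}^t\|\big).$$
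Since $n\ge5$, we have $1/\rho'\le3/2$. It follows that
$$\|\boldsymbol\delta\|_T\le\theta^K\big(\tfrac32\|\boldsymbol\delta\|_T+\tfrac52\|\tilde{\mathbf u}\|_T+\Delta_0\big),\qquad\text{so}\qquad \|\boldsymbol\delta\|_T\le3\theta^K\|\tilde{\mathbf u}\|_T+\Delta_0 .$$
As $\mathbf v_0^t=\mathcal R(\mathbf u^t)+2\boldsymbol\delta^t$,
$$\|\tilde{\mathbf v}_0\|_T\le(\theta+6\theta^K)\|\tilde{\mathbf u}\|_T+2\Delta_0 .\tag{10}$$

Steps 2 and 3 form a causal linear system from $\mathbf v_0$ to $\mathbf u$ with transfer function $G(q,\mathbf W)$. Its spectral radius is at most $\rho$, by Lemma 4 and because $\Lambda$ has no pole in $\mathbb D$. Diagonalize $\mathbf W$ orthogonally and apply Parseval's identity on $|q|=1/\rho'$ to the input truncated at time $T$. Lemma 5 gives
$$\|\tilde{\mathbf u}\|_T\le\Gamma\|\tilde{\mathbf v}_0\|_T+C\Delta_0,\tag{11}$$
where $C$ accounts for the initial state and does not depend on $T$.

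Since $\Gamma<4.5$, (9) yields
$$\Gamma(\theta+6\theta^K)\le1-\frac1{3\sqrt\kappa}+\frac{27}{100\sqrt\kappa}<1 .$$
By (10) and (11), the sequences $\tilde{\mathbf u}$, $\tilde{\mathbf v}_0$ and $\boldsymbol\delta$ have weighted norms $\mathcal O(\Delta_0)$, uniformly in $T$. Their $t$-th terms are thus $\mathcal O(\rho'^{\,t}\Delta_0)$. The same bound holds for the models, since $\|\tilde{\mathbf x}^{t+1}\|\le\|\tilde{\mathbf u}^t\|+\|\boldsymbol\delta^t\|$. It holds for the filter states, which are driven by $\tilde{\mathbf v}_0$ through a system with spectral radius below $\rho'$. The method therefore forgets at rate $\rho$.

**Consistency.** Write $\mathbf x^*$ also for its stacked copies. Let $\mathbf g^*=\nabla F(\mathbf x^*)$ and $\mathbf u^*=\mathbf x^*+\lambda\mathbf g^*$. Then
$$\mathbf P\mathbf g^*=0,\qquad \mathcal J(\mathbf u^*)=\mathbf x^*,\qquad \mathcal R(\mathbf u^*)=\mathbf x^*-\lambda\mathbf g^* .$$
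Since $G(1,\mathbf W)=2R(1,\mathbf W)-I$,
$$G(1,\mathbf W)\mathcal R(\mathbf u^*)=\mathbf u^*-2\lambda R(1,\mathbf W)\mathbf g^* .$$
The contraction property, Lemma 4 and (9) now give
$$\|\mathbf x^\infty-\mathbf x^*\|\le\|\mathbf u^\infty-\mathbf u^*\|\le\frac{2\lambda\|\mathbf g^*\|}{(1-\Gamma\theta)\,T_k(Y(1))}\le12\,E(1)^{-k}\sqrt m\,\sigma_* .$$
Finally, $E(1)=(1+\beta n)^2(1+\alpha n)^N\ge17^2(1+A_\kappa/N)^N$. This proves the consistency bound. Letting $N\to\infty$ gives the upper bound on $\varepsilon^\star$, and Theorem 1(a) gives the lower bound.

**The corollary.** The limit follows because $(1-\rho)n\to2$. For the second claim, take
$$k=1,\qquad N=\lceil\log_2(1/\varepsilon)\rceil,\qquad n=\max\{5\sqrt\kappa,\ (32\sqrt\kappa+N)/a\}.$$
Then $A_\kappa\ge N$, so the method is $2^{-N}$-consistent. It stores $2N+22$ vectors. The bound on $1/(1-\rho)=(n+1)/2$ follows from $a\ge\sqrt{2(1-\psi)}$. ∎

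### Proof of Theorem 3

**Lower bound.** Define the affine map $V(\xi)=\frac{2\psi\xi-1-\psi^2}{1-\psi^2}$. By (4),
$$V(\xi(w))=-\frac{1+w}{1-w},$$
which covers $(-\infty,0]$ as $w$ ranges over $[-1,1)$. By Lemma 1, $D$ has no zero on $\mathbb D\times[-1,1]$. The roots $Y_j(q)$ of $Q(q,\cdot)$ therefore satisfy $V(Y_j)\notin(-\infty,0]$. The principal square roots $v_j=\sqrt{V(Y_j)}$ have positive real part, and they all equal $1$ at $q=0$.

For real $\tau$, set
$$H_\tau(q)=\exp\Big(\frac1p\sum_{j=1}^p\operatorname{Log}(v_j+\mathrm i\tau)\Big)-\mathrm i\tau .$$
The sum runs over all roots of a monic polynomial with holomorphic coefficients, so it is holomorphic by the residue formula. Each $v_j+\mathrm i\tau$ has argument in $(-\pi/2,\pi/2)$, so $\operatorname{Re}H_\tau>0$. Also $H_\tau(0)=1$. The Schwarz lemma, applied to $(H_\tau-1)/(H_\tau+1)$, gives $|H_\tau(1)|\le n$. Hence
$$\prod_j|v_j(1)+\mathrm i\tau|\le(n+|\tau|)^p .$$

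For $|w|\le\psi$, take $\tau=\sqrt{(1+w)/(1-w)}\le\tau_\psi$. Then
$$2\big(Y_j-\xi(w)\big)=\frac{1-\psi^2}\psi(v_j+\mathrm i\tau)(v_j-\mathrm i\tau).$$
Substituting in (5) gives
$$U(1)\le p\log\frac{(1-\psi^2)(n+\tau_\psi)^2}{\psi}.$$
The claim follows from $\varepsilon^d\ge e^{-U(1)}$.

**Upper bound.** Run DFedFade with (2) replaced by
$$Y=\frac{1+\psi^2+(1-\psi^2)\nu^2}{2\psi},\qquad\text{that is,}\qquad \Phi=\frac{\nu^2-1}2=\frac{2\rho q}{(1-\rho q)^2}.$$
On $\mathbb D$ we have $\nu^2\notin(-\infty,0]$. Thus, for every $|w|<1$,
$$1+(1-w)\Phi=\frac{1-w}2\Big(\nu^2+\frac{1+w}{1-w}\Big)\ne0 .$$
By (6), $Y$ is admissible. By (7), the method forgets at rate $\rho$ on every gossip matrix.

Write $Y(1)=\cosh g$ with $g>0$. Since $e^{-g}\le1/Y(1)\le\psi$,
$$e^g\ge2Y(1)-\psi\ge\frac{(1-\psi^2)n^2}{\psi}.$$
Lemma 4 gives
$$\varepsilon\le\operatorname{sech}(kg)\le2\Big(\frac{\psi}{(1-\psi^2)n^2}\Big)^k .\qquad∎$$
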